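# On the Best Accuracy of Agnostic Learning with a General Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a learning algorithm can approach the best expected loss in a comparison class, when the loss is general and the class need not be learnable. We give the exact answer for every loss whose action space is totally bounded, and so for every bounded loss with finitely many actions or finitely many outcomes. It is the largest minimax regret of a set of actions with which the class shatters arbitrarily many points. For finite and finite-dimensional convex problems, we also show that a class of dimension $d$ at scale $\gamma$ can be learned from $m$ examples with excess loss $\gamma+O(\sqrt{d/m})$. In general, neither term can be improved. As an application, we obtain a closed formula for the best accuracy of least-squares regression against an arbitrary class.

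## 1 Introduction

In Haussler's decision-theoretic model [12], a hypothesis assigns an action to each instance, and pays a loss that depends on the action and on an outcome. A class $F$ is agnostically learnable to within $\epsilon$ if, given enough examples from any distribution, an algorithm can come within $\epsilon$ of the best expected loss in $F$. We write $\mathrm{acc}(F)$ for the infimum of these $\epsilon$.

Long [17] treated two losses. For $\{0,*,1\}$-valued hypotheses, with $*$ always counted as an error, he showed that $\mathrm{acc}(F)=0$ exactly when the VC-dimension is finite. The class is free to alternate between $0$ and $*$ in any way at all. For real-valued hypotheses and the absolute loss, he completed the work of [5] by showing that $\mathrm{acc}(F)$ is the scale at which a scale-sensitive dimension becomes finite. What is the general statement of which these two theorems are instances?

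The answer comes from a one-round game. Given a set $B$ of actions, a player picks an action, possibly at random and possibly outside $B$. The player is then compared with the member of $B$ that is best for the outcome. We call the minimax regret of this game the *radius* of $B$. We prove that, for a compact action space,
$$\mathrm{acc}(F)=\sup\{\mathrm{rad}(B): F\text{ shatters arbitrarily many points with }B\},$$
where shattering is up to arbitrarily small error, and the supremum is taken to be at least $0$. In Long's first setting $\{0,*\}$ has radius $0$ and $\{0,1\}$ has radius $1/2$. In his second, $\{r-\gamma,r+\gamma\}$ has radius $\gamma$.

Other losses behave differently. For the squared loss, the same pair has radius $4r(1-r)\gamma(1-\gamma)$. Thus two classes with the same fat-shattering function can have best accuracies of order $\gamma$ and of order $\gamma^2$. For vector-valued hypotheses, pairs of actions no longer determine the answer.

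We also give a rate of convergence, with no slack in the scale. It holds when there are finitely many actions, or finitely many outcomes, or when the loss is convex and Lipschitz on a compact convex subset of $\mathbf R^s$.

The closest earlier work is that of Bressan et al. [7]. They characterize the attainable cost-sensitive losses by the sets of labels that a class shatters, in the *realizable* case with finitely many labels. Learnability to every accuracy has been characterized for many families of losses; see, for example, [2, 6, 9, 11, 14]. For real-valued classes, the optimal scale for uniform convergence was found in [1], and the optimal rate at that scale in [4]. For $\{0,*,1\}$-valued classes, Long's rate was improved in [3], and the optimal rate was recently obtained by Zou [19]. Zou's sample complexity bound is the case of our Theorem 3 with Long's loss and $\gamma=0$. We know of no earlier determination of the best agnostic accuracy for a general loss, or for the squared loss.

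## 2 Characterization of the best accuracy

### 2.1 Definitions

Fix an instance space $X$, an action space $A$, an outcome space $Y$, a loss $\ell:A\times Y\to[0,1]$, and a nonempty set $F$ of functions from $X$ to $A$. For a distribution $P$ on $X\times Y$ and a hypothesis $h:X\to A$, put
$$\mathrm{er}_P(h)=\mathbf E_{(x,y)\sim P}\,\ell(h(x),y),\qquad \mathrm{opt}_P=\inf_{f\in F}\mathrm{er}_P(f).$$
To avoid questions of measurability, we take $P$ to have countable support. The proofs apply to other distributions whenever the functions they construct are measurable.

A *learning strategy* maps samples to hypotheses. As in [17], $F$ is *agnostically learnable to within* $\epsilon$ if some strategy has the following property. For each $\delta>0$ there is an $m$ such that, for every $P$, its output $h$ on $m$ independent examples satisfies $\mathrm{er}_P(h)\le\mathrm{opt}_P+\epsilon$ with probability at least $1-\delta$. Let $\mathrm{acc}(F)$ be the infimum of the $\epsilon>0$ for which this holds.

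The distance between two actions is $\rho(a,a')=\sup_y|\ell(a,y)-\ell(a',y)|$. We identify actions at distance zero. An $\alpha$-*net* is a subset of $A$ that comes within $\alpha$ of every action, and $A$ is *totally bounded* if it has a finite $\alpha$-net for each $\alpha>0$.

A *mixed action* $g$ is a finitely supported distribution on $A$, and $\ell(g,y)$ is its expected loss. A *mixed hypothesis* assigns a mixed action to each instance. For nonempty $B\subseteq A$, the *regret* of $g$ against $B$ is
$$\sup_y\Big(\ell(g,y)-\inf_{b\in B}\ell(b,y)\Big).$$
The *radius* $\mathrm{rad}(B)$ is the infimum of this regret over all mixed actions. Every radius is at most $1$, and a singleton has radius at most $0$.

Let $\eta\ge0$. Say that $F$ $\eta$-*shatters* distinct points $x_1,\dots,x_d$ *with* finite nonempty sets $B_1,\dots,B_d\subseteq A$ if, for each $b\in B_1\times\dots\times B_d$, some $f\in F$ has $\rho(f(x_i),b_i)\le\eta$ for all $i$. For $\gamma\ge0$, let $\dim_F(\gamma)$ be the supremum of the $d$ for which this happens with some $\eta\geq 0$ and with
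$$\mathrm{rad}(B_i)>\gamma+\eta\quad\text{for all }i.$$
Define $\dim^0_F(\gamma)$ in the same way, allowing only $\eta=0$.

A finite nonempty set $B$ is *persistent* if, for every $\eta>0$, the class $\eta$-shatters arbitrarily many points with $B_1=B_2=\dots=B$. Such sets are analogous to the independence tuples of topological dynamics [15].

Our rate depends on the loss through one integer $k\ge2$. Say that $\ell$ has *order* $k$ if both of the following hold.

(a) For each integer $j\ge1$, there is a $2^{-j}$-net with at most $2^{kj}$ elements.

(b) Suppose $B$ is finite and nonempty, and $\beta$ exceeds the radius of each nonempty subset of $B$ with at most $k$ elements. Then some mixture of at most $k$ actions has regret at most $\beta$ against $B$.

**Lemma 1.** *If $A$ is finite, $\ell$ has order $\max\{|A|,2\}$. If $Y$ is finite, it has order $|Y|+1$. If $A$ is a compact convex subset of $\mathbf R^s$ and the functions $\ell(\cdot,y)$ are convex and uniformly Lipschitz, it has some finite order.*

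**Proof:** The first statement is immediate.

Let $Y$ be finite. For (a), divide $[0,1]^Y$ into cubes of side $2^{-j}$, and choose an action from each cube that contains the loss vector of one. For (b), keeping one best member of $B$ for each outcome does not change the regret of any mixed action. By Carathéodory's theorem, every mixed action has the same loss vector as a mixture of at most $|Y|+1$ actions.

In the convex case, (a) holds for large $k$ by the usual volume bound. For (b), take $k\ge s+1$ and consider the convex sets
$$\{a:\ell(a,y)\le\ell(b,y)+\beta\text{ for all }y\},\qquad b\in B.$$
Replacing a mixed action by its mean does not increase any loss, so any $s+1$ of these sets have a common point. By Helly's theorem, they all do. □

**Lemma 2.** *If $A$ is totally bounded and $B$ is finite and nonempty, then*
$$\mathrm{rad}(B)=\sup_p\ \inf_{a\in A}\ \mathbf E_{y\sim p}\Big(\ell(a,y)-\min_{b\in B}\ell(b,y)\Big),$$
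*where $p$ ranges over the finitely supported distributions on $Y$.*

**Proof:** The right side is at most the regret of any mixed action. For the converse, take a finite $\alpha$-net $A'\supseteq B$. Choose a finite $Y'\subseteq Y$ such that each vector $(\ell(a,y))_{a\in A'}$ is within $\alpha$, in every coordinate, of such a vector with $y\in Y'$. Let $v$ be the value of the finite game on $A'\times Y'$ with the displayed payoff. An optimal mixed action shows that $\mathrm{rad}(B)\le v+2\alpha$. An optimal distribution on $Y'$ shows that the right side is at least $v-\alpha$. Let $\alpha\to0$. □

### 2.2 Overview of the technical issues

As Long observed, the loss functions of a learnable class need not satisfy a uniform law of large numbers. We therefore follow his plan of building a cover from unlabeled points and then using the outcomes to choose one of its members. As in [14], the cover only has to work with high probability for each fixed $f\in F$.

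The first issue is what to cover with. We use hypotheses that give, at each point, a *list* of actions of radius about $\gamma$ or less. Each list is then replaced by a mixed action of small regret. Sets of large radius come in many shapes, and we exclude them all with one potential function. It counts shattered sets together with their witnesses, as in [2]. We use it in the manner of the disambiguation algorithm of [3]; a version of that algorithm for lists of a fixed size appears in [11].

The second issue is that such a cover is one-sided. The loss of the covering hypothesis is roughly at most that of $f$ plus $\gamma$, but it may be far smaller. Covers of the same $f$ at successive precisions can then be far apart, which obstructs chaining. Zou [19] met this difficulty for $\{0,*,1\}$-valued functions, and resolved it with posterior means and a stopping rule designed for that loss. We use a dichotomy that holds for every loss. An approximate upper bound on a function is either close to it in $L_1$ or has a noticeably smaller mean. In the first case chaining continues. In the second, the hypothesis is so good that we can stop and pay for a plain union bound.

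### 2.3 The covering lemma

For the next two lemmas, fix integers $k\ge2$ and $d\ge1$, and a set $H$ of functions from $X$ to a set of $N$ labels. Fix also a family $\mathcal O$ of sets of labels, each with between $2$ and $k$ elements. Assume that the restriction of $H$ to $d+1$ distinct points never contains a product $O_1\times\dots\times O_{d+1}$ of members of $\mathcal O$.

Call a set of labels *free* if it contains no member of $\mathcal O$. A *list hypothesis* assigns a free set to each point of $X$. It *misses* $f$ at $x$ if this set does not contain $f(x)$.

**Lemma 3.** *One can assign a list hypothesis $W_S$ to each finite set $S$ of labeled points so that the following holds. Let $f\in H$, let $\mu$ be a distribution on $X$, and let $n\ge d$. If $S$ is obtained from $n-1$ independent draws from $\mu$, labeled by $f$, then*
$$\mathbf E\,\mu\{x:f(x)\notin W_S(x)\}\le\frac{kd}{n}\ln\frac{enN^k}{d}.$$

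**Proof:** For $V\subseteq H$ and finite $U\subseteq X$, let $\Sigma(V,U)$ be the set of pairs $(Z,(O_z)_{z\in Z})$ such that $Z\subseteq U$, each $O_z$ is in $\mathcal O$, and the restriction of $V$ to $Z$ contains $\prod_zO_z$. The pair with $Z=\emptyset$ is included exactly when $V\ne\emptyset$. Since $|\mathcal O|\le N^k$, for $|U|\le n$ we have
$$|\Sigma(H,U)|\le\sum_{i\le d}\binom ni N^{ki}\le(enN^k/d)^d.\tag{1}$$

Fix a linear order on $X$. The following procedure reads the points of a finite set in this order, starting with $V=H$. Let $U$ be the set of unread points, let $x$ be the first of them, and put $U'=U\setminus\{x\}$. For a label $a$, let $V_a=\{f\in V:f(x)=a\}$. The procedure predicts the list
$$L=\big\{a:|\Sigma(V_a,U')|>(1-1/k)\,|\Sigma(V,U)|\big\}.$$
If the label of $x$ turns out to be some $a\notin L$, it replaces $V$ by $V_a$. Otherwise it keeps $V$.

We claim that $L$ is free. Write $\sigma=|\Sigma(V,U)|$ and $\sigma'=|\Sigma(V,U')|$, and suppose that $L$ contains some $O\in\mathcal O$. For each $a\in O$, the set $\Sigma(V_a,U')$ omits fewer than $\sigma'-(1-1/k)\sigma$ members of $\Sigma(V,U')$. The intersection of these sets therefore has more than
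$$\sigma'-k\big(\sigma'-(1-1/k)\sigma\big)=(k-1)(\sigma-\sigma')\ge\sigma-\sigma'$$
members. Adjoining $x$, with $O_x=O$, turns them into distinct members of $\Sigma(V,U)\setminus\Sigma(V,U')$. This set has only $\sigma-\sigma'$ members, a contradiction.

Suppose the labels come from $f\in H$. Then $f$ stays in $V$, so $|\Sigma(V,U)|$ stays at least $1$. This number never increases, and each miss multiplies it by at most $1-1/k$. By (1), there are at most $kd\ln(enN^k/d)$ misses on any set of at most $n$ points.

Now define $W_S$. If $S$ is not consistent with a member of $H$, all its lists are empty. Otherwise, if $x$ occurs in $S$, let $W_S(x)$ consist of its label. If $x$ does not occur, run the procedure on the points of $S$ together with $x$, and return the list predicted at $x$.

To finish, use the leave-one-out argument of [13]. Draw $n$ points independently, and predict each from the others. A point that occurs twice is not missed. Every other miss is a miss in the single run of the procedure on all the points drawn. The $n$ predictions have the same probability of missing, and the bound follows. □

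We next boost this predictor and count the possible results, as is done in constructing compression schemes [10].

**Lemma 4.** *There is an integer $c$, depending only on $k$, with the following property. Suppose $j\ge1$ and $N\le2^{kj}$. From $t=cdj^32^j$ unlabeled points one can construct a set $\mathcal L$ of list hypotheses with $\ln|\mathcal L|\le cdj^3$. For each $f\in H$ and each $\mu$, if the points are drawn independently from $\mu$, then with probability at least $1-e^{-3dj}$ some member of $\mathcal L$ misses $f$ on a set of measure at most $2^{-j}$.*

**Proof:** Choose a positive integer $c_1$ with $c_1\ge4k^2(2+\ln c_1+k^2)$, and put $n=c_1dj$. The bound of Lemma 3 is then at most $1/(4k)$. Let $T=2k(j+2)$, so that $T\le6kj$.

The *vote* of list hypotheses $W_1,\dots,W_T$ assigns to $x$ the labels that are absent from fewer than $T/k$ of the lists $W_i(x)$. Any $k$ or fewer such labels lie together in one of those lists. Hence the vote is again a list hypothesis.

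Let $\mathcal L$ consist of all votes of $W_{S_1},\dots,W_{S_T}$, where each $S_i$ is formed by choosing at most $n$ of the $t$ sample positions and labeling them arbitrarily. The logarithm of the number of choices is at most
$$nT\ln(etN/n)\le6kc_1(\ln c+k+4)\,dj^3\le cdj^3/32,\tag{2}$$
provided that $c$ is large enough. We also take $c$ large enough that $c\ge96$ and $nT\le t/2$.

Fix $f$, and give each sample position weight $1$. Apply Lemma 3 to the distribution defined by the weights. It gives a set $S_1$, labeled by $f$, such that $W_{S_1}$ misses at most a fraction $1/(4k)$ of the weight. Multiply the weights of the missed positions by $e$, and continue in the same way for $T$ rounds in all.

Each round multiplies the total weight by at most $1+(e-1)/(4k)\le e^{1/(2k)}$. A position missed by the vote ends with weight at least $e^{T/k}$. So the vote misses at most $te^{-T/(2k)}\le2^{-j}t/4$ positions.

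Now fix any $T$ sets of at most $n$ positions, label them by $f$, and condition on the points in those positions. This determines a vote, and leaves at least $t/2$ independent points. Suppose that the vote misses $f$ on a set of measure greater than $2^{-j}$. By the Chernoff bound, the probability that it misses at most $2^{-j}t/4$ of the remaining points is at most
$$\exp(-2^{-j}t/16)=\exp(-cdj^3/16).$$
By (2), the probability that this happens for some choice of positions is at most $\exp(-cdj^3/32)\le e^{-3dj}$. □

We return to the class $F$, and write $u_+=\max\{u,0\}$.

**Theorem 1.** *Suppose $\ell$ has order $k$, $\gamma\ge0$, and $\dim_F(\gamma)\le d$ for an integer $d\ge1$. Let $c$ be as in Lemma 4. For each $j\ge1$, one can construct from $cdj^32^j$ unlabeled points a set $G_j$ of mixed hypotheses such that:*

- *$\ln|G_j|\le cdj^3$, and every mixed action used involves at most $k$ actions;*
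- *for each $P$ and each $f\in F$, if the points are drawn independently from the marginal of $P$, then with probability at least $1-e^{-3dj}$ some $g\in G_j$ satisfies*
$$\mathbf E_{(x,y)\sim P}\big(\ell(g(x),y)-\ell(f(x),y)-\gamma\big)_+\le4\cdot2^{-j}.$$

*If $A$ is finite and $k=\max\{|A|,2\}$, it is enough that $\dim^0_F(\gamma)\le d$.*

**Proof:** Put $\alpha=2^{-j}$. Let $Q$ map each action to a nearest member of an $\alpha$-net of size at most $2^{kj}$. For the last sentence of the theorem, let the net be $A$ itself. Let $H=\{Q\circ f:f\in F\}$, and let $\mathcal O$ consist of the subsets of the net that have at most $k$ elements and radius greater than $\gamma+\alpha$.

No singleton belongs to $\mathcal O$. If $H$ contained a product of members of $\mathcal O$ on $d+1$ points, then $F$ would $\alpha$-shatter those points with these sets, and would $0$-shatter them when $Q$ is the identity. This contradicts the bound on the dimension, so Lemma 4 applies.

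By (b), each nonempty free list admits a mixture of at most $k$ actions with regret at most $\gamma+2\alpha$. Form $G_j$ by replacing each such list by its mixture, and the empty list by any action. Where the list contains $Q(f(x))$, the integrand is at most $3\alpha$. Elsewhere it is at most $1$. For the list hypothesis provided by Lemma 4, the second case has probability at most $\alpha$. □

### 2.4 Learning

**Theorem 2.** *If $A$ is totally bounded, then for every $F$,*
$$\mathrm{acc}(F)=\inf\{\gamma\ge0:\dim_F(\gamma)<\infty\}.$$
*If $A$ is compact, then also*
$$\mathrm{acc}(F)=\sup\big(\{0\}\cup\{\mathrm{rad}(B):B\text{ is persistent}\}\big).$$

The upper bound on $\mathrm{acc}(F)$ will be deduced from the following quantitative result.

**Theorem 3.** *For each $k$ there is a constant $C$ such that the following holds. Suppose $\ell$ has order $k$, $\gamma\ge0$, $d\ge1$ and $\dim_F(\gamma)\le d$. For each $m$ and each $\delta\in(0,1)$, there is a deterministic learning strategy whose output $h:X\to A$ on $m$ independent examples from any $P$ satisfies*
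$$\mathrm{er}_P(h)\le\mathrm{opt}_P+\gamma+C\sqrt{\frac{d+\ln(1/\delta)}{m}}$$
*with probability at least $1-\delta$. If $A$ is finite and $k=\max\{|A|,2\}$, it is enough that $\dim^0_F(\gamma)\le d$.*

We first show how to choose from a sequence of one-sided covers.

**Lemma 5.** *Let $c,d\ge1$ and $\lambda=\sqrt{d/m}\le1/2$, and put $J=\lfloor\log_2(1/\lambda)\rfloor$. Let $G_1,\dots,G_J$ be nonempty sets of $[0,1]$-valued functions on a common domain, with $\ln|G_j|\le cdj^3$. There is a rule that uses $m$ independent observations to choose $\hat g\in\bigcup_jG_j$, with the following guarantee.*

*Suppose that, for the distribution of the observations, there are a bounded function $w$ and functions $g_j\in G_j$ with $\mathbf E(g_j-w)_+\le4\cdot2^{-j}$ for all $j\le J$. Then with probability at least $1-e^{-d}/3$,*
$$\mathbf E\hat g\le\mathbf Ew+O(\lambda).$$
*Here $\mathbf E$ is the expectation over a fresh observation, and the implied constant depends only on $c$.*

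**Proof:** Let $G_0$ consist of the zero function, write $\hat{\mathbf E}$ for the sample mean, and put $\kappa_j=(4c+10)j^3\lambda^2$.

A function $u$ with $|u|\le1$ has variance at most $\mathbf E|u|$. By Bernstein's inequality,
$$|\hat{\mathbf E}u-\mathbf Eu|\le\sqrt{\kappa_j\mathbf E|u|}+\kappa_j\tag{3}$$
except with probability $2e^{-m\kappa_j/2}$. Apply this to $g-g'$ and to $|g-g'|$, for all $g\in G_j$, $g'\in G_{j-1}$ and $1\le j\le J$. The total probability of failure is at most $\sum_{j\ge1}4e^{-5dj^3}\le e^{-d}/3$. Assume that there is no failure.

For such a difference $u=g-g'$, inequality (3) for $|u|$ gives
$$\mathbf E|u|\le2\hat{\mathbf E}|u|+3\kappa_j\le3\mathbf E|u|+6\kappa_j.$$
Define the penalty $q_j(u)=\sqrt{\kappa_j(2\hat{\mathbf E}|u|+3\kappa_j)}+\kappa_j$, which can be computed from the sample. Then
$$|\hat{\mathbf E}u-\mathbf Eu|\le q_j(u)\le2\sqrt{\kappa_j\mathbf E|u|}+4\kappa_j.\tag{4}$$

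A *chain* is a sequence $v_0,\dots,v_j$ with $v_i\in G_i$ and $1\le j\le J$. Its *score* is
$$\hat{\mathbf E}v_j+\sum_{i=1}^jq_i(v_i-v_{i-1}).$$
The rule outputs the last member of a chain of least score.

By (4) and telescoping, $\mathbf E\hat g$ is at most this least score. Compare it with the score of $g_0=0,g_1,\dots,g_j$, and use (4) again. With $\Delta_i=\mathbf E|g_i-g_{i-1}|$, we get, for every $1\le j\le J$,
$$\mathbf E\hat g\le\mathbf Eg_j+4\sum_{i=1}^j\sqrt{\kappa_i\Delta_i}+8\sum_{i=1}^j\kappa_i.\tag{5}$$
Since $\lambda\le2^{-i}$ for $i\le J$, the last sum is $O(\lambda\sum_ii^32^{-i})=O(\lambda)$.

Call an index $i\geq1$ *ahead* if $\mathbf Eg_i\le\mathbf Ew-4\sqrt{\kappa_i}$. If $i$ is not ahead, then
$$\mathbf E|g_i-w|=2\mathbf E(g_i-w)_+-\mathbf E(g_i-w)\le8\cdot2^{-i}+4\sqrt{\kappa_i}=O(i^{3/2}2^{-i}).$$
So if none of $1,\dots,i$ is ahead, then $\Delta_i=O(i^{3/2}2^{-i})$. This follows from the triangle inequality when $i\ge2$, and from $\Delta_1\le1$ when $i=1$. All such indices together contribute
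$$O\Big(\lambda\sum_ii^{9/4}2^{-i/2}\Big)=O(\lambda)$$
to the first sum in (5).

If some index is ahead, take $j$ to be the first one. The only term of (5) not yet bounded is $4\sqrt{\kappa_j\Delta_j}\le4\sqrt{\kappa_j}$, and $\mathbf Eg_j+4\sqrt{\kappa_j}\le\mathbf Ew$. If no index is ahead, take $j=J$, and use $\mathbf Eg_J\le\mathbf Ew+4\cdot2^{-J}\le\mathbf Ew+8\lambda$. □

**Proof (for Theorem 3):** Replace $d$ by $\lceil d+\ln(1/\delta)\rceil$, so that $e^{-d}\le\delta$. After adjusting $C$, we may assume that we have three independent samples of size $m$. Define $\lambda$ and $J$ as in Lemma 5. The theorem is trivial unless $\lambda$ is below a constant depending on $k$. We may therefore assume that $\lambda\le1/2$ and $cJ^3\lambda\le1$, which gives $cdJ^32^J\le m$.

Fix $f\in F$ with $\mathrm{er}_P(f)\le\mathrm{opt}_P+\lambda$. Use the instances of the first sample to construct the sets $G_1,\dots,G_J$ of Theorem 1. All of them work for $f$, except with probability $\sum_je^{-3dj}\le e^{-d}/3$.

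Apply Lemma 5 to the loss functions of these mixed hypotheses, using the second sample, with $w(x,y)=\ell(f(x),y)+\gamma$. Except with a further probability of $e^{-d}/3$, we obtain a mixed hypothesis $\hat g$ with expected loss at most $\mathrm{opt}_P+\gamma+O(\lambda)$.

It remains to remove the mixing, which we do by validating a threshold, as in [18]. For each $x$, divide $[0,1)$ into at most $k$ intervals whose lengths are the weights in $\hat g(x)$. Let $h_\theta(x)$ be the action whose interval contains $\theta$. The average of $\mathrm{er}_P(h_\theta)$ over $\theta$ is the expected loss of $\hat g$.

On any $n$ examples, the hypotheses $h_\theta$ have at most $kn$ different loss vectors. Their loss functions thus have pseudo-dimension $O(\log k)$. For a class of $[0,1]$-valued functions of pseudo-dimension $D$, all means on a sample of size $m$ are within $O(\sqrt{(D+\ln(1/\delta'))/m})$ of their expectations with probability $1-\delta'$ [16]. Take $\delta'=e^{-d}/3$, and output an $h_\theta$ of least loss on the third sample. This adds $O(\lambda)$ to the expected loss. □

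The constant $C$ given by this proof is polynomial in $k$. The lower bound in Theorem 2 comes from the usual argument about points that the learner has not seen.

**Lemma 6.** *Let $0\le\gamma\le1$, and let $x_1,\dots,x_n$ be distinct. Suppose there are finitely supported distributions $p_i$ on $Y$ and functions $r_i:Y\to[0,2]$ such that:*

- *$\mathbf E_{y\sim p_i}(\ell(a,y)-r_i(y))\ge\gamma$ for every $a\in A$ and every $i$;*
- *whenever each $y_i$ is in the support of $p_i$, some $f\in F$ has $\ell(f(x_i),y_i)\le r_i(y_i)$ for all $i$.*

*Then for every strategy using $m$ examples there is a $P$ for which, with probability at least $3/4$,*
$$\mathrm{er}_P(h)-\mathrm{opt}_P\ge\gamma-3m/n-3/\sqrt n.$$

**Proof:** Draw $y_i\sim p_i$ independently, and let $P$ be uniform on the pairs $(x_i,y_i)$. Then $\mathrm{er}_P(h)-\mathrm{opt}_P$ is at least the average of the $n$ numbers $\ell(h(x_i),y_i)-r_i(y_i)$, each of which lies in $[-2,1]$.

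Condition on the sample. Apart from at most $m$ of them, these numbers are independent and have mean at least $\gamma$. By Hoeffding's inequality, the sum of all $n$ is at least $n\gamma-3m-3\sqrt n$ with probability at least $1-e^{-2}>3/4$. The same bound on the probability must hold for some fixed $y_1,\dots,y_n$. □

**Proof (for Theorem 2):** Let $\Gamma$ be the infimum in the statement, and $R$ the supremum.

Suppose that $F$ $\eta$-shatters $n$ points with sets $B_i$ of radius greater than $\gamma+\eta$. Put $r_i(y)=\min_{b\in B_i}\ell(b,y)+\eta$, and choose $p_i$ by Lemma 2. The assumptions of Lemma 6 are satisfied. If $\dim_F(\gamma)=\infty$, we can let $n\to\infty$ and conclude that $\mathrm{acc}(F)\ge\gamma$. Also, a persistent set of radius greater than $\gamma$ makes $\dim_F(\gamma)$ infinite. Hence
$$0\le R\le\Gamma\le\mathrm{acc}(F).$$

For the converse, we may assume that $\mathrm{acc}(F)>0$. Choose $0<\alpha<\mathrm{acc}(F)$. Let $Q$ map each action to a nearest member of a finite $\alpha$-net $A'$, and consider the problem with action space $A'$ and class $F'=\{Q\circ f:f\in F\}$. Write $\mathrm{rad}'$ for the radius in this problem. Applying $Q$ to a mixed action shows that $\mathrm{rad}'(B)\le\mathrm{rad}(B)+\alpha$.

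Let $\gamma$ be the largest of $0$ and the numbers $\mathrm{rad}'(B)$, over the sets $B\subseteq A'$ with which $F'$ $0$-shatters arbitrarily many points. Since $A'$ has finitely many subsets, the pigeonhole principle shows that $\dim^0_{F'}(\gamma)$ is finite. Theorem 3, with $\delta=e^{-\sqrt m}$, shows that $F'$ is learnable to within every $\epsilon>\gamma$. Thus $\mathrm{acc}(F)\le\gamma+\alpha$.

In particular $\gamma>0$. So there is a set $B_\alpha$ with which $F$ $\alpha$-shatters arbitrarily many points, and for which
$$\mathrm{rad}(B_\alpha)\ge\mathrm{acc}(F)-2\alpha.$$
It follows that $\Gamma\ge\mathrm{acc}(F)-3\alpha$. Letting $\alpha\to0$ proves the first formula.

Now let $A$ be compact. Along some sequence $\alpha\to0$, the sets $B_\alpha$ converge in Hausdorff distance to a nonempty compact set $K$. The radius is $1$-Lipschitz in that distance, so $\mathrm{rad}(K)\ge\mathrm{acc}(F)$. For the same reason, $K$ has finite subsets with radius arbitrarily close to its own.

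Every nonempty finite $B\subseteq K$ is persistent. Indeed, given $\eta>0$, choose $\alpha\le\eta/2$ so that each member of $K$ is within $\eta/2$ of $B_\alpha$. Points that are $\alpha$-shattered with $B_\alpha$ are then $\eta$-shattered with $B$. Hence $R\ge\mathrm{acc}(F)$. □

**Corollary 1.** *If $A$ is finite, then every class $F$ can be learned with excess loss at most $\mathrm{acc}(F)+C_F\sqrt{\ln(2/\delta)/m}$ with probability $1-\delta$, where $C_F$ depends only on $F$ and $\ell$.*

**Proof:** By Theorem 2 and the pigeonhole principle, $\dim^0_F(\mathrm{acc}(F))$ is finite. Apply Theorem 3. □

### 2.5 Limits

Binary classification shows that the rate in Theorem 3 cannot be improved at $\gamma=0$. The same is true at positive scales, where the two terms of the bound can be incurred together. For the absolute loss on $A=Y=[0,1]$, the radius of a finite set is half its diameter (see Section 3.3).

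**Proposition 1.** *Let $\ell$ be the absolute loss, let $0\le\gamma<1/2$, and put $s=1-2\gamma$. For each integer $d\ge1$ there is a class $F$ with $\dim_F(\gamma)\le d$ and the following property. For every $m\ge d$ and every strategy, there is a $P$ for which, with probability at least $s/8$,*
$$\mathrm{er}_P(h)-\mathrm{opt}_P\ge\gamma+\frac{s^2}{25}\sqrt{\frac dm}.$$

**Proof:** Let $X=\{1,\dots,d\}\times\mathbf N$. Let $F$ consist of the functions whose values on each row $\{i\}\times\mathbf N$ lie in some interval of length $2\gamma$.

Suppose two points of one row are $\eta$-shattered with $B_1,B_2$. Then both $\max B_1-\min B_2$ and $\max B_2-\min B_1$ are at most $2\gamma+2\eta$. Adding these inequalities shows that one of the two radii is at most $\gamma+\eta$. Thus $\dim_F(\gamma)\le d$.

Put $\theta=(s/6)\sqrt{d/m}$, and draw independent uniform signs $\sigma_1,\dots,\sigma_d$. Give the first $n$ points of row $i$ independent outcomes in $\{0,1\}$ with mean $1/2+\sigma_i\theta$. Let $P$ be uniform on these $dn$ examples. We let $n\to\infty$ with $m$ fixed, and write $o(1)$ for quantities that tend to zero in probability.

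Some member of $F$ has loss $0$ on the more likely outcome of each row and loss $s$ on the other. Hence $\mathrm{opt}_P\le(1/2-\theta)s+o(1)$. Let $\bar h_i$ be the average of $h$ over the first $n$ points of row $i$, and put $\xi=\frac1d\sum_i\sigma_i(2\bar h_i-1)$. The unseen outcomes are independent given the signs and the sample, so $\mathrm{er}_P(h)=1/2-\theta\xi+o(1)$. Therefore
$$\mathrm{er}_P(h)-\mathrm{opt}_P\ge\gamma+\theta(s-\xi)-o(1).$$

Except with probability $o(1)$, no instance is sampled twice, and we may treat the observed outcomes as fresh draws. Changing one sign then changes the law of the sample by a Kullback–Leibler divergence of at most $16\theta^2m/d$. By Pinsker's inequality, the total variation distance is at most $3\theta\sqrt{m/d}=s/2$. Thus $\mathbf E\xi\le s/2+o(1)$.

Markov's inequality, applied to $1+\xi$, gives $\mathbf{Pr}(\xi<3s/4)\ge s/7-o(1)$. Since $\theta s/4=(s^2/24)\sqrt{d/m}$, the claim holds for large $n$ and some fixed choice of $P$. □

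For $\gamma>0$, this class has $\mathrm{acc}(F)=\gamma$ and is not learnable to within $\gamma$. The class of all functions from $\mathbf N$ to $[0,2\gamma]$ has the same best accuracy, and the constant hypothesis $\gamma$ attains it. So the infimum defining $\mathrm{acc}(F)$ may or may not be attained.

**Proposition 2.** *The first formula of Theorem 2 can fail when $A$ is not totally bounded.*

**Proof:** Take $A=Y$ infinite, with the discrete loss. Distinct actions are at distance $1$, and a finite set has positive radius exactly when it has at least two elements. So $\dim_F(0)$ is the Natarajan dimension of $F$. Brukhim et al. [8] constructed a class of Natarajan dimension $1$ that is not PAC learnable. For this class, $\mathrm{acc}(F)>0$. □

## 3 Particular losses

### 3.1 A price for "don't know"

Let $A=\{0,*,1\}$ and $Y=\{0,1\}$. Charge the discrete loss for the actions $0$ and $1$, and a fixed price $\omega\in(0,1]$ for $*$. Put $\omega'=\min\{\omega,1/2\}$. As in [17], $\mathrm{VCdim}(F)$ is the largest number of points on which $F$ realizes every pattern of zeros and ones.

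**Corollary 2.** *If $\mathrm{VCdim}(F)=\infty$, then $\mathrm{acc}(F)=\omega'$. Otherwise, $\mathrm{acc}(F)=\omega'(1-\omega)$ if $\{0,*\}$ or $\{1,*\}$ is persistent, and $\mathrm{acc}(F)=0$ if neither is.*

**Proof:** When the outcome is $1$ with probability $p$, the best action has expected loss $\min\{p,1-p,\omega\}$. By Lemma 2, any set containing $0$ and $1$ has radius $\omega'$, and
$$\mathrm{rad}(\{0,*\})=\max_p\big(\min\{p,1-p,\omega\}-p\omega\big)=\omega'(1-\omega).$$
The set $\{1,*\}$ is symmetric. Apply Theorem 2. □

The middle case disappears at $\omega=1$, which gives Long's characterization. This is the only positive price at which finite VC-dimension implies learnability.

### 3.2 Real-valued hypotheses

Let $A=Y=[0,1]$. For $\gamma>0$, Long associates with $f$ the function $\psi_{r,\gamma}(f)$ that is $1$ where $f\ge r+\gamma$, is $0$ where $f\le r-\gamma$, and is $*$ elsewhere. For the absolute loss, only the margins $\gamma$ at which $\psi_{r,\gamma}(F)$ has infinite VC-dimension matter. For the squared loss, the level $r$ matters as well.

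**Theorem 4.** *For $\ell(a,y)=(a-y)^2$ and every $F$,*
$$\mathrm{acc}(F)=\sup\big\{4r(1-r)\gamma(1-\gamma):\gamma>0,\ \mathrm{VCdim}(\psi_{r,\gamma}(F))=\infty\big\},$$
*where the supremum of the empty set is $0$.*

**Proof:** We have $|a-a'|\le\rho(a,a')\le2|a-a'|$, so $A$ is compact. Let a finite set $B$ have least element $u=r-\gamma$ and greatest element $v=r+\gamma$.

For an action $a$, the function $y\mapsto\max_{b\in B}((a-y)^2-(b-y)^2)$ is a maximum of affine functions, so it is largest at $y=0$ or $y=1$. The regret of $a$ is therefore
$$\max\{a^2-u^2,\ (1-a)^2-(1-v)^2\}.$$
The two terms are equal at $a^*=(1+u^2-(1-v)^2)/2\in[0,1]$. Their common value is
$$(a^*-u)(a^*+u)=2\gamma(1-r)\cdot2r(1-\gamma).$$
Let $p$ be the distribution on $\{0,1\}$ with mean $a^*$. Since $a^*$ is the best action against $p$, no mixed action has smaller regret. Hence $\mathrm{rad}(B)=4r(1-r)\gamma(1-\gamma)$.

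If $B$ is persistent, then $\mathrm{VCdim}(\psi_{r,\gamma'}(F))=\infty$ for all $0<\gamma'<\gamma$. Theorem 2 and continuity give the upper bound on $\mathrm{acc}(F)$.

Conversely, suppose that $\mathrm{VCdim}(\psi_{r,\gamma}(F))=\infty$, and define $u$, $v$ and $p$ as above. Apply Lemma 6 to arbitrarily large shattered sets, with $p_i=p$, $r_i(0)=u^2$ and $r_i(1)=(1-v)^2$. This gives $\mathrm{acc}(F)\ge4r(1-r)\gamma(1-\gamma)$. □

For example, let $X$ be infinite and $0<\gamma\le1/2$. The class of all functions into $[1/2-\gamma,1/2+\gamma]$ has best accuracy $\gamma(1-\gamma)$. The class of all functions into $[0,2\gamma]$ has best accuracy $4\gamma^2(1-\gamma)^2$. One class is a translate of the other, so their fat-shattering functions agree at every scale.

### 3.3 Vector-valued hypotheses

Let $A=Y$ be a compact convex set of diameter at most $1$ in a normed space, and let $\ell(a,y)=\|a-y\|$. Then $\rho$ is the distance given by the norm.

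**Corollary 3.** *For this loss, $\mathrm{acc}(F)$ is the supremum, over persistent sets $B$, of the radius of the smallest ball that is centered in $A$ and contains $B$. It is $0$ if there is no persistent set.*

**Proof:** By the triangle inequality, the regret of $a$ against $B$ is at most $\max_{b\in B}\|a-b\|$. Outcomes in $B$ show that equality holds. By convexity, mixing does not help. Apply Theorem 2. □

On $[0,1]$ this radius is half the diameter, and we recover the threshold of [5, 17]. In the Euclidean plane, let $A$ be an equilateral triangle of side $1$, and let $X$ be infinite. The class of all vertex-valued functions has best accuracy $1/\sqrt3$. Its subclass of functions that use at most two vertices has best accuracy $1/2$. The two classes have the same persistent pairs, so sets of more than two actions are needed in Theorem 2.
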